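\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{indentfirst}
\theoremstyle{definition}
\newtheorem{property}{Property}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Scenario complexity of cutting planes for stochastic programming with quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many scenarios must be read to justify a cutting plane for the constraint $y \geq Q_k(Ax)$, where $Q_k$ returns the $k^\text{th}$ largest component. The subset inequalities that Gouvine introduced for the ROADEF 2020 challenge read only $k$ of them.

We show that $\mathcal{O}(k)$ scenarios suffice for up to two variables, but that the worst case for three variables is $\Theta(k \log k)$, even for facets and nonnegative data. If the cut remains valid for $Q_{k+\delta}$, the worst case becomes $\Theta(k \log(2 + k/(\delta+1)))$.

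Our construction also gives the order of the Helly number with tolerance of halfplanes, and of the largest minimal positively $k$-spanning configuration in $\mathbb{R}^3$. Both are $\Theta(k \log k)$, whereas Marcus had conjectured a linear bound for the latter.
\end{abstract}

\section{Introduction}

The ROADEF 2020 challenge asks for a maintenance schedule of the French power grid, and scores it in part by a quantile of the risk over a list of scenarios. Gouvine~(\cite{gouvine}) decomposes the problem into constraints $y \geq Q_k(Ax)$, with one row of $A$ per scenario. His cutting planes for this constraint bound the quantile by the minimum over a subset $\mathcal{P}$ of the scenarios, and gain nothing when $\mathcal{P}$ has more than $k$ elements. He suspects that stronger general inequalities exist.

This raises the question of how large $\mathcal{P}$ must be allowed to grow if a family of inequalities is to describe the convex hull. For $k=1$, Helly's theorem gives a bound that depends only on the number of variables. One may therefore expect a bound proportional to $k$ when the number of variables is fixed. We show that this fails as soon as there are three variables, and we determine the order of growth in that case.

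The closest earlier results come from combinatorial geometry. Montejano and Oliveros~(\cite{montejano}) proved a Helly theorem with tolerance. Combined with a bound of Tuza on critical hypergraphs (both are stated in \cite[Section~1]{kimlew}), it implies the following: if every point of the plane violates at least $k$ inequalities of a finite linear system, then fewer than $(k+1)^2$ of the inequalities already have this property. Marcus~(\cite{marcus81,marcus84}) studied the homogeneous version of the question in $\mathbb{R}^m$ and conjectured the bound $2km$. Wotzlaw and Ziegler~(\cite{wotzlawziegler}) observed that polytopes of Mani refute it for $k=2$ and $m=12$, and Wotzlaw~(\cite{wotzlaw}) extended the refutation to every $k \geq 2$. For halfplanes, or for $m=3$, we know of no published superlinear lower bound or subquadratic upper bound.

After stating the problem and its answer in Section~\ref{sec:problem}, we model it as a covering problem in Section~\ref{sec:model} and prove an upper bound. Our main contribution is the matching construction of Section~\ref{sec:polyhedral}. In Section~\ref{sec:selection}, we give a selection method that takes advantage of slack in the rank $k$. Finally, Section~\ref{sec:consequences} applies the results to the two geometric questions above.

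\section{Problem statement}
\label{sec:problem}

Let $A \in \mathbb{R}^{n \times m}$ have rows $a_1, \ldots, a_n$, and let $X \subset \mathbb{R}^m$ be a compact box. As in Gouvine's general family of inequalities, $x$ ranges over the whole box. We write $A_\mathcal{P}$ for the submatrix with rows in $\mathcal{P}$.

A \emph{cut} is an inequality $y \geq c^T x + c_0$. It is \emph{valid at rank $k$} if $Q_k(Ax) \geq c^T x + c_0$ for all $x \in X$. A set $\mathcal{P}$ of at least $k$ scenarios is a \emph{certificate at rank $k$} for the cut if
\begin{equation}
\label{eqn-certificate}
Q_k(A_\mathcal{P} x) \geq c^T x + c_0, \qquad x \in X.
\end{equation}
Adding scenarios cannot decrease $Q_k$, so any superset of a certificate is a certificate.

A planner may accept a small change of rank in exchange for a smaller model. We therefore introduce an integer slack $\delta$, with $\delta = 0$ as the main case, and we denote
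$$
\Phi(k, \delta) = k \log_2\left(2 + \frac{k}{\delta + 1}\right).
$$

\begin{property}
\label{prop-main}
There are absolute constants $C_1, C_2 > 0$ such that, for all $k \geq 1$ and $0 \leq \delta \leq k$:
\begin{enumerate}
\item[(i)] For every matrix with three columns and every box, every cut valid at rank $k + \delta$ has a certificate at rank $k$ with at most $C_1 \Phi(k,\delta)$ scenarios.
\item[(ii)] There are a nonnegative matrix $A$ with three columns and a cut defining a facet of
$$
\conv\{(x,y) : x \in [0,1]^3,\ y \geq Q_{k+\delta}(Ax)\}
$$
whose certificates at rank $k$ all have at least $C_2 \Phi(k,\delta)$ scenarios.
\end{enumerate}
\end{property}

Taking $\delta = 0$, no family of inequalities that each read $o(k \log k)$ scenarios can describe the convex hull. This remains true for more variables, by adding zero columns.

\section{Covering model}
\label{sec:model}

A \emph{halfplane} is a set $\{g \geq 0\}$ or $\{g > 0\}$, where $g$ is an affine function on $\mathbb{R}^2$, possibly constant. Both a halfplane and its complement are convex. All families are finite and may contain repetitions.

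The \emph{depth} of a point is the number of members of the family that contain it. The family is a \emph{$k$-fold cover} of a set $D$ if every point of $D$ has depth at least $k$. A point of $D$ is \emph{tight} if its depth is exactly $k$, and a member is \emph{essential} if it contains a tight point. A cover is minimal for inclusion if and only if all its members are essential.

Condition \eqref{eqn-certificate} states that the halfspaces
$$
H_i = \{x : (a_i - c)^T x \geq c_0\}, \qquad i \in \mathcal{P},
$$
form a $k$-fold cover of $X$. For a valid cut, it is enough to cover the boundary of $X$. To see this, take $x \in X$ with $x \neq 0$. The ray from the origin through $x$ meets $X$ in a segment whose two ends are on the boundary.
\begin{itemize}
\item If $c_0 \leq 0$, every $H_i$ contains the origin, so an $H_i$ that contains the far end also contains $x$.
\item If $c_0 > 0$, no $H_i$ contains the origin, so $0 \notin X$, and an $H_i$ that contains the near end also contains $x$.
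\end{itemize}

With two variables, the boundary consists of four segments. In a minimal cover of a segment, choose a tight point in each member. Every member contains one of the two outermost chosen points, so there are at most $2k$ members. Hence $8k$ scenarios always suffice. With three variables, the boundary consists of six rectangles, and we use the following bound.

\begin{property}
\label{prop-upper}
A minimal $k$-fold cover of a convex set $D \subseteq \mathbb{R}^2$ by halfplanes has at most $4k \log_2 k + 11k$ members.
\end{property}

\begin{proof}
Let $W$ be a finite set of tight points that meets every member, minimal for inclusion. A halfplane that contains a convex combination of points contains one of them, so $W$ is in convex position. If $\lvert W \rvert \leq 3$, there are at most $3k$ members. Otherwise, let $w_0, \ldots, w_s$ be the points of $W$ in cyclic order.

We call a member \emph{red} if it contains $w_0$, and \emph{blue} otherwise. There are $k$ red members. The \emph{cap} of a blue member is the member itself, and the cap of a red member is its complement. For every point $p$,
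\begin{equation}
\label{eqn-caps}
\text{depth}(p) - k = \#\{\text{blue caps containing } p\} - \#\{\text{red caps containing } p\}.
\end{equation}
No cap contains $w_0$. The indices $j$ such that $w_j$ lies in a given cap therefore form an interval of $[1 \mathrel{{.}\,{.}} s]$, which is nonempty if the cap is blue.

For $1 \leq i \leq l \leq s$, let $B(i,l)$ be the number of blue intervals contained in $[i+1 \mathrel{{.}\,{.}} l-1]$. Let $t(i,l)$ be the number of pairs formed by a red interval and an index $j$, $i \leq j < l$, such that the interval contains exactly one of $j$ and $j+1$. We have $t(1,s) \leq 2k$.

We claim that, for $i < j < l$, at most $t(i,l)$ of the intervals counted by $B(i,l)$ contain $j$. The segments $[w_0, w_j]$ and $[w_i, w_l]$ cross at a point $p \in D$, and every cap that contains $p$ contains $w_j$. Since $w_j$ is tight, \eqref{eqn-caps} shows that moving from $w_j$ to $p$ leaves at least as many red caps as blue caps. The blue caps under consideration are all left, as they contain neither $w_i$ nor $w_l$. A red cap that is left contains $w_j$ and misses $w_i$ or $w_l$, so it contributes to $t(i,l)$. This proves the claim.

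Write $t = t(i,l)$. If $t = 0$, the claim gives $B(i,l) = 0$. Otherwise, let $j$ be the largest index with $t(i,j) \leq t/2$. Then $j < l$ and $t(j+1,l) \leq t/2$, and the claim gives
$$
B(i,l) \leq B(i,j) + B(j+1,l) + 2t.
$$
By induction, $B(i,l) \leq 2t(1 + \log_2 t)$ for $t \geq 1$, so that $B(1,s) \leq 4k(2 + \log_2 k)$. Every other member contains $w_0$, $w_1$ or $w_s$, and there are at most $3k$ of those.
\end{proof}

\section{Polyhedral analysis}
\label{sec:polyhedral}

We now build covers with $\Omega(k \log k)$ essential members. The outer halfplanes of a convex polygon cover everything except a hole, the polygon itself. At the points we use, they add only one to the depth, whatever the number of sides. We therefore look for holes with many sides that can all be repaired by few additional halfplanes.

We use two familiar devices: rapidly growing coordinates, as in the stretched grids of \cite{bukh}, and the substitution of flattened copies of a configuration, as in lower bounds for halving lines~(\cite{erdos}).

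Points of the plane are denoted $(u,v)$. Let $f$ be a convex piecewise linear function on a compact interval. Its \emph{edges} are the maximal intervals on which it is affine, and its \emph{breakpoints} are their ends. Let $S$ be a nonempty finite union of points and closed intervals in the domain of $f$. Its \emph{gaps} are the components of $\conv(S) \setminus S$.

We denote $f_S$ the function on $\conv(S)$ that equals $f$ on $S$ and interpolates it linearly on each gap. It is convex and at least $f$. Its epigraph $E(S)$ is the convex hull of $\{(u,v) : u \in S,\ v \geq f(u)\}$, and thus grows with $S$.

A \emph{$(b,e,r)$-frame} consists of such a function $f$ together with:
\begin{itemize}
\item $b$ \emph{holes}, each a union of $e$ disjoint closed intervals of positive length. These intervals are called its \emph{feet}, and each lies in the interior of an edge.
\item $r$ \emph{patches}, each a pair of distinct breakpoints. An edge is \emph{free} if its two ends do not form a patch.
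\end{itemize}
We require the following conditions:
\begin{enumerate}
\item[(F1)] For every point $p$, \ $\#\{\text{holes } S : p \in E(S)\} \leq \#\{\text{patches } T : p \in E(T)\}$.
\item[(F2)] Every gap of every hole contains a free edge.
\end{enumerate}

If $u$ is interior to a free edge, then $(u, f(u))$ lies in no $E(T)$. Indeed, $f$ would otherwise be affine between the two breakpoints of $T$, which would then be the ends of this edge. By (F1), a free edge therefore contains no foot.

\begin{property}
\label{prop-cover}
A $(b,e,r)$-frame yields a $(b + 2r)$-fold cover of the plane by closed halfplanes with at least $b(e-1)$ essential members.
\end{property}

\begin{proof}
Let $D$ be the epigraph of $f$, and let $\lambda_{\alpha\beta}$ be the affine function that agrees with $f$ at $\alpha$ and $\beta$. For each hole $S$, take the halfplanes
\begin{equation}
\label{eqn-hole}
\{u \leq \min S\}, \qquad \{u \geq \max S\}, \qquad \{v \leq \lambda_{\alpha\beta}(u)\} \text{ for each gap } (\alpha,\beta) \text{ of } S.
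\end{equation}
They cover $D \setminus E(S)$. For each patch $T = \{\alpha, \beta\}$ with $\alpha < \beta$, take
\begin{equation}
\label{eqn-patch}
\{u \geq \alpha\}, \qquad \{u \leq \beta\}, \qquad \{v \geq \lambda_{\alpha\beta}(u)\}.
\end{equation}
Since $f \geq \lambda_{\alpha\beta}$ outside $[\alpha,\beta]$, every point of $D$ lies in at least two of these. It lies in all three exactly when it is in $E(T)$. By (F1), the depth is at least $k = b + 2r$ on $D$.

Let $w = (u, f(u))$, where $u$ is the midpoint of a free edge. It lies in exactly two halfplanes of each triple \eqref{eqn-patch}. By (F2), every gap $(\alpha,\beta)$ of a hole contains a breakpoint, so $f > \lambda_{\alpha\beta}$ outside $[\alpha,\beta]$. Hence $w$ lies in exactly one halfplane of each list \eqref{eqn-hole}, the one for the component of $\mathbb{R} \setminus S$ that contains $u$. Thus $w$ is tight, and by (F2) each of the $b(e-1)$ halfplanes associated with gaps contains such a point.

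Move each $w$ slightly upwards, into the interior of $D$. It enters no new halfplane, as they are closed. It leaves none, as its depth remains at least $k$. To cover the rest of the plane, add $k$ copies of the closed outer halfplane of each side of $D$. These contain none of the moved points.
\end{proof}

Our basic frame has only two feet per hole, but its holes outnumber its patches by a logarithmic factor.

\begin{property}
\label{prop-basic}
For every $\ell \geq 1$, there is an $(\ell 2^\ell,\ 2,\ 5 \cdot 2^\ell + 1)$-frame.
\end{property}

\begin{proof}
Let $N = 2^\ell$ and $M = 100N$. Assign the values $M, M^2, M^3, \ldots$, in this order, to
$$
t_{0,1},\ d_1,\ t_{1,1},\ t_{1,2},\ d_2,\ \ldots,\ t_{\ell-1,1},\ \ldots,\ t_{\ell-1,2^{\ell-1}},\ d_\ell.
$$
The $2^h$ numbers $t_{h,i}$ are the \emph{scales of height $h$}. Let $Z$ be the set of the $N$ \emph{sites} $\sum_{j=1}^\ell \omega_j d_j$, for $\omega \in \{0,1\}^\ell$. A \emph{group of height $h$} consists of the $2^h$ sites with given values of $\omega_{h+1}, \ldots, \omega_\ell$. For any scale $t$ of height $h$ and any sites $z, z'$,
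\begin{equation}
\label{eqn-groups}
\lvert z - z' \rvert \leq \frac{t}{50N} \ \text{ if they share a group of height } h, \qquad \lvert z - z' \rvert \geq 50Nt \ \text{ otherwise.}
\end{equation}

On the interval $[L,R] = [-d_\ell, 3d_\ell]$, define
$$
f(u) = \frac{1}{N} \sum_{z \in Z} \dist(u, [z, z+1]).
$$
This function is convex, with slopes in $[-1,1]$. It has the $N$ edges $[z,z+1]$ and $N+1$ other edges.

As patches, take the ends of each of these $N+1$ other edges, and two copies each of $\{L,z\}$ and $\{z,R\}$ for every site $z$. This gives $5N+1$ patches, and the edges $[z,z+1]$ are free.

For each height $h < \ell$, each scale $t$ of height $h$ and each group of height $h$ with smallest site $z$, take the hole
$$
S(z,t) = [z - 2t, z - t] \cup [z + t, z + 2t].
$$
This gives $\ell N$ holes. By \eqref{eqn-groups}, their feet are at distance more than $1$ from $Z$. They lie in $(L,R)$, so they are interior to edges. The gap contains $[z,z+1]$, which proves (F2).

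To prove (F1), fix $p = (u,v)$ and consider the holes with $p \in E(S(z,t))$. They satisfy $\lvert u - z \rvert \leq 2t$, so by \eqref{eqn-groups} there is at most one for each scale. We call such a hole \emph{central} if $\lvert u - z \rvert \leq t/(8N)$, and \emph{lateral} otherwise.

For a lateral hole, \eqref{eqn-groups} gives
$$
\frac{t}{10N} \leq \dist(u, Z) \leq 2t.
$$
These ranges are disjoint for distinct scales, so there is at most one lateral hole. If there is one, then $\dist(u,Z) > 1$ and $v \geq f(u)$, so $p \in E(T)$ for one of the $N+1$ edge patches $T$.

Now let $S(z,t)$ be a central hole of greatest height $h$. The number of central holes is at most $1 + 2 + \cdots + 2^h < 2^{h+1}$. Every term of $f$ is convex, and the term of $z$ alone gives
$$
\frac{f(z-t) + f(z+t)}{2} - f(z) \geq \frac{2t-1}{2N} \geq \frac{t}{2N}.
$$
The region $E(S(z,t))$ lies above the line that agrees with $f$ at $z-t$ and $z+t$, whose slope is in $[-1,1]$. For each site $z'$ in the group of $z$, we obtain
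\begin{align*}
v &\geq f(z) + \frac{t}{2N} - \lvert u - z \rvert \\
&\geq f(z') + \lvert u - z' \rvert + \frac{t}{2N} - 2\lvert u - z \rvert - 2\lvert z - z' \rvert \\
&\geq f(z') + \lvert u - z' \rvert.
\end{align*}
All chords of $f$ have slopes in $[-1,1]$, so $p$ lies in $E(\{L,z'\})$ or in $E(\{z',R\})$. The $2^h$ sites of the group thus provide $2^{h+1}$ further patches whose regions contain $p$.
\end{proof}

A single patch along an edge can serve many feet. This leaves room to bend the edge slightly and to insert a second frame in each foot.

\begin{property}
\label{prop-compose}
A $(b,e,r)$-frame and a $(b',e',r')$-frame yield a $(bb',\ ee',\ rb' + ber')$-frame.
\end{property}

\begin{proof}
Let $f$ and $f^*$ be the functions of the two frames. Shrinking feet preserves (F1) and (F2), so we assume that the $be$ feet of the first frame are pairwise disjoint.

\emph{The function.} For each foot $J$ of the first frame, identify the domain of $f^*$ with $J$ by an increasing affine map. Subtract an affine function so that the result vanishes at both ends of $J$, and extend it by zero to obtain $f^*_J$. On each edge $[\alpha,\beta]$ of $f$, let $g$ be the piecewise linear interpolation of $(u-\alpha)(u-\beta)$ at $\alpha$, $\beta$ and the ends of the feet in this edge.

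Fix $\eta > 0$ so small that the slope of $g + \eta \sum_J f^*_J$ still increases strictly at every end of a foot. This function is then convex on each edge of $f$. For all small $\varepsilon > 0$,
$$
\widetilde{f} = f + \varepsilon \Big( g + \eta \sum_J f^*_J \Big)
$$
is convex, and its breakpoints are those of $f$ and those of the copies of $f^*$. It agrees with $f$ at the breakpoints of $f$ and on the free edges. We write $\widetilde{E}$ for the regions defined from $\widetilde{f}$.

Over each $J$, the graph of $\widetilde{f}$ is the image of the graph of $f^*$ under an affine bijection that preserves upward vertical rays. The copy of the second frame in $J$ therefore satisfies (F1) and (F2) for $\widetilde{f}$.

\emph{Patches and holes.} Take $b'$ copies of each patch $T$ of the first frame, for which $\widetilde{E}(T) = E(T)$. Add the $r'$ patches of the copy in each foot. For a hole $S'$ of the second frame, let $S'_J$ be its copy in $J$, and let $S''_J$ consist of the closed middle thirds of the feet of $S'_J$. For each hole $S$ of the first frame and each $S'$, take the hole
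$$
S * S' = \bigcup_{J \text{ foot of } S} S''_J.
$$
The parameters are as stated. Each gap of $S * S'$ contains a gap of $S$ or of some $S'_J$, and free edges remain free. This proves (F2).

\emph{An inclusion.} We show that, for small $\varepsilon$ and all $S, S'$,
\begin{equation}
\label{eqn-inclusion}
\widetilde{E}(S * S') \subseteq E(S) \cup \bigcup_{J \text{ foot of } S} \widetilde{E}(S'_J).
\end{equation}
Let $(u,v)$ belong to the left-hand side. It also belongs to the larger region $\widetilde{E}(\bigcup_J S'_J)$, which coincides with $\widetilde{E}(S'_J)$ over $\conv(S'_J)$. This settles the case where $u$ lies in some $\conv(S'_J)$.

Otherwise, there are consecutive feet $J_1, J_2$ of $S$ such that $u$ lies in the compact interval
$$
I = [\max S'_{J_1}, \min S'_{J_2}] \subset (\alpha, \beta), \qquad \text{where } \alpha = \max S''_{J_1},\ \beta = \min S''_{J_2}.
$$
The point $(u,v)$ lies on or above the chord of $\widetilde{f}$ over $[\alpha,\beta]$. As $\varepsilon \to 0$, this chord converges uniformly to the chord of $f$, which is also the chord of $f_S$.

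By (F2), $f_S$ has different slopes on $J_1$ and $J_2$, and $\alpha, \beta$ are interior to these feet. The convex function $f_S$ is thus not affine on $[\alpha,\beta]$, and it is strictly below its chord on $(\alpha,\beta)$. By compactness, the chord of $\widetilde{f}$ is above $f_S$ on all of $I$ for small $\varepsilon$, so that $(u,v) \in E(S)$. There are finitely many intervals $I$, so one $\varepsilon$ works for all.

\emph{Condition (F1).} Let $p = (u,v)$, with $u$ in the domain of $f$. Suppose first that $v \geq f(u)$. If $p \in \widetilde{E}(S'_J)$ for a foot $J$ of $S$, then $u \in J$ and so $p \in E(S)$. By \eqref{eqn-inclusion}, $p \in \widetilde{E}(S * S')$ therefore implies $p \in E(S)$. Condition (F1) follows from that of the first frame, since its patches were repeated $b'$ times.

Suppose now that $v < f(u)$. Then $p$ lies in no $E(S)$. Moreover, $u$ lies in at most one foot $J$, which belongs to a single hole $S$. By \eqref{eqn-inclusion}, the number of new holes whose regions contain $p$ is at most the number of $S'$ with $p \in \widetilde{E}(S'_J)$. Condition (F1) follows from that of the copy in $J$.
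\end{proof}

Each composition with a basic frame doubles the number of feet, and adds $e r'/b'$ to the number of patches per hole. We choose the sizes of the basic frames so that these increments have a bounded sum.

\begin{property}
\label{prop-lower}
For $\delta \geq 0$ and $K \geq 2^{33}(\delta+1)$, there are a $K$-fold cover of the plane by closed halfplanes and a finite set $W$ of tight points with the following property. Every subfamily that covers each point of $W$ at least $K - \delta$ times has at least
$$
\frac{K}{5376} \log_2 \frac{K}{2\delta+2}
$$
members.
\end{property}

\begin{proof}
Let $G \geq 1$, and $\ell_j = 2^j (G-j)^2$ for $0 \leq j < G$. Start from the basic frame with $\ell = \ell_0$, and compose it successively with those for $\ell_1, \ldots, \ell_{G-1}$. We obtain a $(b, 2^G, r)$-frame with
\begin{align*}
\frac{r}{b} &\leq \sum_{j=0}^{G-1} 2^j \frac{6}{\ell_j} \leq 6 \sum_{i \geq 1} \frac{1}{i^2} < 10, \\
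\log_2 b &\leq 2 \sum_{j=0}^{G-1} \ell_j \leq 2^{G+1} \sum_{i \geq 1} \frac{i^2}{2^i} = 12 \cdot 2^G.
\end{align*}
Property~\ref{prop-cover} gives a $k_G$-fold cover, where $k_G \leq 21 b \leq 2^{16 \cdot 2^G}$. It has at least $b(2^G - 1) \geq 2^G k_G / 42$ essential members. Let $W$ contain one tight point from each.

Let $\kappa = K/(2\delta+2) \geq 2^{32}$, and choose the largest $G$ with $2^{16 \cdot 2^G} \leq \kappa$. Then $2^G > \frac{1}{32} \log_2 \kappa$. The integer $q = \lfloor K/k_G \rfloor$ satisfies $q \geq 2\delta + 2$ and $q \geq K/(2k_G)$.

Repeat each halfplane $q$ times. Add $K - q k_G$ copies of both closed sides of a line that avoids $W$. This gives a $K$-fold cover in which the points of $W$ are tight. A subfamily as in the statement omits at most $\delta \leq q/2$ copies of each of the essential members above. Its size is thus at least
$$
\frac{q}{2} \cdot \frac{2^G k_G}{42} \geq \frac{2^G K}{168} \geq \frac{K \log_2 \kappa}{5376}. \qedhere
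$$
\end{proof}

It remains to turn this cover into a facet.

\begin{proof}[Proof of Property~\ref{prop-main}(ii)]
Let $K = k + \delta$. If $K < 2^{33}(\delta+1)$, then $\Phi(k,\delta) \leq 34k$. Every certificate has at least $k$ scenarios, so the all-ones matrix with $K$ rows and the facet $y \geq x_1 + x_2 + x_3$ are enough.

Otherwise, let $\{g_i \geq 0\}$ be the halfplanes of Property~\ref{prop-lower}, in coordinates such that $W \subset (0,1)^2$. Define $\gamma_i \in \mathbb{R}^3$ by $g_i(u,v) = \gamma_i^T (u,v,1)$. Let $a_i = \gamma_i + C \mathbf{1}$, where $C$ is large enough that $A \geq 0$. The $K^\text{th}$ largest of the numbers $\gamma_i^T x$ is nonnegative for $x_3 > 0$, and for $x_3 = 0$ by continuity. Hence the cut
\begin{equation}
\label{eqn-cut}
y \geq C(x_1 + x_2 + x_3)
\end{equation}
is valid at rank $K$. Evaluating at the points $(w,1)$, $w \in W$, shows that each of its certificates at rank $k$ has $\Omega(\Phi(k,\delta))$ scenarios.

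The convex hull in the statement is a full-dimensional polyhedron in $\mathbb{R}^4$. Minimizing $y - C\mathbf{1}^T x$ over it and taking a basic dual solution shows that \eqref{eqn-cut} is implied by at most four facet inequalities. Each is a bound of the cube or a cut. If we choose any certificate at rank $k$ for each of these cuts, their union is a certificate for \eqref{eqn-cut}. One of the facets therefore needs at least a quarter as many scenarios as \eqref{eqn-cut}.
\end{proof}

The same matrix limits methods that generate scenarios one at a time. Take $\delta = 0$ and minimize $Q_k(Ax)$ over the simplex $x \geq 0$, $x_1 + x_2 + x_3 = 1$. The optimal value is at least $C$. By homogeneity, a relaxation that keeps a subset of the scenarios reaches this bound only if it keeps $\Omega(k \log k)$ of them.

\section{Scenario selection method}
\label{sec:selection}

Without slack, Property~\ref{prop-upper} shows that deleting redundant halfplanes in any order gives a cover whose size has the optimal worst-case order. With slack, we alternate such deletions with random halving, a standard tool of discrepancy theory~(\cite{mww}), as in Algorithm~\ref{alg:selection}.

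\begin{algorithm}
\caption{Selection of a subcover}
\label{alg:selection}
\begin{algorithmic}
\Require $\mathcal{F}$ is a $q$-fold cover of $D$
\Function{Select}{$\mathcal{F}$, $q$, $j$}
\State delete members of $\mathcal{F}$ until it is a minimal $q$-fold cover
\If{$j = 0$}
\State \Return $\mathcal{F}$
\EndIf
\State $q' \gets \lceil q/2 - q^{2/3} \rceil$
\Repeat
\State split $\mathcal{F}$ uniformly at random into $\mathcal{F}_1$ and $\mathcal{F}_2$
\Until{both are $q'$-fold covers}
\State \Return \Call{Select}{$\mathcal{F}_1$, $q'$, $j-1$} $\cup$ \Call{Select}{$\mathcal{F}_2$, $q'$, $j-1$}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{property}
\label{prop-slack}
For $0 \leq \delta \leq k$, every $(k+\delta)$-fold cover of a convex set $D \subseteq \mathbb{R}^2$ by halfplanes contains a $k$-fold cover with $\mathcal{O}(\Phi(k,\delta))$ members.
\end{property}

\begin{proof}
By Property~\ref{prop-upper}, we may assume $\delta \geq 1$. We first study one split.

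A minimal $q$-fold cover has $\mathcal{O}(q \log q)$ members. Their boundary lines divide the plane into $\mathcal{O}(q^2 \log^2 q)$ cells, edges and vertices, on each of which membership is constant. For each of these faces that meets $D$, mark $q$ members containing it. By Hoeffding's inequality, the probability that one of the two parts receives fewer than $q/2 - q^{2/3}$ of the marked members is at most $2\exp(-2q^{1/3})$. By the union bound, there is an absolute constant $q_0 \geq 1$ such that the split succeeds with probability at least $1/2$ whenever $q \geq q_0$.

Let $K = k + \delta$ and $\theta = \max(2q_0, (8K/\delta)^3)$. Let $j \geq 0$ be the smallest integer with $K/2^j < 2\theta$. We run the algorithm with parameters $K$ and $j$, and denote $K_i$ the value of $q$ after $i$ splits, so that $K_i \leq K/2^i$. If $j \geq 1$, then $K/2^j \geq \theta$, and for $i \leq j$ we obtain inductively
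$$
K - 2^i K_i \leq \sum_{h=0}^{i-1} 2^{h+1} \left(\frac{K}{2^h}\right)^{2/3} \leq 8K \left(\frac{2^i}{K}\right)^{1/3} \leq \delta.
$$
In particular, $K_i \geq K/2^{i+1} \geq q_0$, so every split is possible.

The output is the union of $2^j$ disjoint minimal $K_j$-fold covers, with $k \leq 2^j K_j \leq K$ and $K_j < 2\theta$. It is therefore a $k$-fold cover. By Property~\ref{prop-upper}, its size is at most $K(4 \log_2 (2\theta) + 11) = \mathcal{O}(\Phi(k,\delta))$.
\end{proof}

Applying Property~\ref{prop-slack} to the six faces of the box, as in Section~\ref{sec:model}, proves Property~\ref{prop-main}(i). Coverage of a rectangle can be tested on the faces of a line arrangement, so the certificate is found in expected polynomial time.

\section{Geometric consequences}
\label{sec:consequences}

A configuration of vectors is \emph{positively $k$-spanning} if it positively spans the space after the deletion of any $k-1$ vectors. Equivalently, every $x \neq 0$ has a positive scalar product with at least $k$ of them. Marcus asked for the largest size of a minimal such configuration~(\cite[Question~1]{wotzlawziegler}).

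\begin{property}
The following quantities are both $\Theta(k \log k)$ as $k \to \infty$:
\begin{enumerate}
\item[(a)] The largest size of a system of non-strict linear inequalities in two variables such that every point violates at least $k$ of them, while no proper subsystem has this property.
\item[(b)] The largest size of a minimal positively $k$-spanning configuration in $\mathbb{R}^3$.
\end{enumerate}
\end{property}

Quantity (a) is the Helly number of closed halfplanes with tolerance $k-1$. By (b), Marcus' bound $2km$ fails in dimension three, and cannot be repaired by any factor that depends only on $m$.

\begin{proof}
An inequality is violated on an open halfplane, so Property~\ref{prop-upper} gives the upper bound in (a). For (b), it is enough to test the points $x$ on the six faces of $[-1,1]^3$. We extract a minimal cover of each face. By minimality, their union is the whole configuration.

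For the lower bounds, take the halfplanes $\{g_i \geq 0\}$ of Property~\ref{prop-lower} with $K = k$ and $\delta = 0$. As before, assume $W \subset (0,1)^2$ and let $\gamma_i$ be the coefficient vector of $g_i$. For small $\varepsilon > 0$, consider
\begin{itemize}
\item for (a), the inequalities $g_i + \varepsilon \leq 0$;
\item for (b), the vectors $\gamma_i + \varepsilon \mathbf{1}$, and $k$ copies of the negative of each standard basis vector.
\end{itemize}
In (a), every point violates at least $k$ inequalities. In (b), the vectors $\gamma_i + \varepsilon \mathbf{1}$ give $k$ positive products with every nonzero $x \geq 0$, and the added copies do so for every other $x \neq 0$.

At a point $w \in W$, or at $(w,1)$ in case (b), exactly the $k$ indices with $g_i(w) \geq 0$ count. Every minimal subsystem or subconfiguration must keep all these indices, and by Property~\ref{prop-lower} there are $\Omega(k \log k)$ of them.
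\end{proof}

\section{Further work}

Our bounds match only up to constants, which we did not optimize. The lower bound is informative only for very large $k$, so it says nothing about the challenge instances, where $k$ is a few dozen. It would be useful to know the leading constant, and to measure the size of certificates on real data.

We studied the smallest number of variables for which a linear bound fails, and our construction uses coefficients of very different magnitudes. We do not know whether $\mathcal{O}(k)$ scenarios suffice for three variables when the entries of $A$ are integers bounded by a polynomial in $k$.

\section{Conclusion}

In this paper, we measured a cutting plane for the quantile function by the number of scenarios needed to justify it. This number is linear in $k$ for up to two variables. For three variables, we bounded it by $\mathcal{O}(k \log k)$ through a covering model, and built facets that attain this order. We then determined how the bound decreases with slack in the rank: it becomes linear when the slack is a fixed fraction of $k$. The same construction gives the order of growth in Marcus' problem in dimension three.

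\end{document}
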